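# Plug-in sequential D-optimal designs without a correct model: limit laws, a phase transition and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The PICS algorithm of Ghosh, Khamaru and Dasgupta builds a design for a non-linear model by sampling each input from the locally D-optimal design at the current maximum likelihood estimate. Their main theorem states that the estimate is asymptotically normal with the optimal covariance, provided the model is correct and smooth and the estimate is consistent. We remove the assumption that the model is correct, in every dimension and on every experiment space, and replace three derivatives of the log-likelihood by a Lipschitz score. The limit law is governed by the largest real part $\lambda$ of the eigenvalues of a feedback matrix. A convergent estimate is root-$n$ consistent if and only if $\lambda<1/2$, and its covariance then solves a Lyapunov equation. At $\lambda=1/2$ it loses a logarithmic factor, and above $1/2$ it loses a power of $n$. The earlier theorem is the case of zero feedback. We also give conditions for convergence, and a corrected algorithm that restores root-$n$ normality and valid confidence sets for every $\lambda<1$, at no asymptotic cost when the model is right.

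## 1. Introduction

An experimenter who controls the inputs of a regression would like to place them where they carry the most information about the parameters. In a non-linear model the best placement depends on those parameters (Chernoff, 1953). For the growth curve

$$g(\theta,x)=\alpha_1e^{-\alpha_2/x},\qquad x\in[x_{\min},x_{\max}],\quad\theta=(\alpha_1,\alpha_2),\tag{1}$$

observed with normal errors, Zhu, Dasgupta and Huang (2014) found that the D-optimal design divides the runs equally between

$$x_1(\theta)=\max\Big\{\frac{\alpha_2x_{\max}}{\alpha_2+x_{\max}},\,x_{\min}\Big\}\quad\text{and}\quad x_2=x_{\max}.\tag{2}$$

Sequential designs break this circle by alternating estimation and design, as in Chaudhuri and Mykland (1993). Ghosh, Khamaru and Dasgupta (2024), henceforth GKD, substitute the current maximum likelihood estimate (MLE) $\hat\theta_n$ into a formula such as (2). They call the method PICS. Assuming strong consistency, they prove

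$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,I^{*-1}),\tag{3}$$

where $I^*$ is the information matrix of the optimal design. Consistency and normality have been proved for a batch version by Freise, Gaffke and Schwabe (2023), and for greedy rules on finite spaces by Pronzato (2010) and Li and Zhao (2024). All these results take the model, or at least its mean function, to be correct. GKD name this reliance on the model as a problem for further work.

For a fixed design, a wrong model leaves the MLE root-$n$ normal about a best-fitting parameter, with the sandwich covariance (Huber, 1967; White, 1982). Under PICS the best-fitting parameter depends on the design, while the design follows the estimate. This feedback can change the rate itself. If (1) is fitted and the true curve has positive slope at $x_1$, at most half the fitted slope, we show that on runs that converge the coverage of the usual interval for $\alpha_2$ tends to zero. Such curves exist arbitrarily close to the model in the uniform norm.

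The closest work on wrong models is that of Ying and Wu (1997) and Shen and O'Quigley (1996), who study likelihood recursions that search for one scalar level or dose. Sinha and Wiens (2003) obtain normality for a different, robust, sequential design. Esponda, Pouzo and Yamamoto (2021) describe the long-run actions of misspecified Bayesian learners. Guo and Xu (2026) and Leiner et al. (2026) use importance weights to make inferences about targets tied to a reference policy. Such weights are unavailable for (2), whose support point moves. A threshold at $1/2$ is familiar from stochastic approximation and urn models (see Zhang, 2016). The MLE, however, is not given by a finite-dimensional recursion, and its linearization error depends on the whole past.

In this paper we extend (3) to general response laws, obtain a necessary and sufficient condition for it, and repair the algorithm where it fails. To our knowledge, these are the first limit laws for multiparameter plug-in optimal designs under a fixed misspecification.

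Section 2 fixes notation and introduces two examples. Section 3 recalls PICS. Section 4 gives the corrected algorithm and the theorems, and Section 5 applies them to the examples. Section 6 concludes. Conditions and proofs are in the Appendix.

## 2. Background, notation, set up and examples

The working model is a family of densities $f(y\mid t,x)$ with $t\in\Theta\subset\mathbb R^d$ and $x$ in an experiment space $\Omega$. Its score is $G(t)=\nabla_t\log f(Y\mid t,X)$ and its Fisher information is $I(t,x)$. Given the input $x$ and the past, the response has a law $Q_x$ that need not belong to the model.

For $s\in\Theta$, let $\xi(s)$ be a measurably chosen probability measure maximizing $\det\int I(s,x)\,\xi(dx)$. Write $\mathbb E_s$ for expectation when $X\sim\xi(s)$ and $Y\sim Q_X$, and put

$$\Psi(t,s)=\mathbb E_sG(t).$$

**Definition 1.** An interior point $\theta$ of $\Theta$ is an *equilibrium* if $\Psi(\theta,\theta)=0$.

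An equilibrium solves the population score equation under its own optimal design. This is the first-order form of the Berk–Nash equilibrium of Esponda and Pouzo (2016). In a correct model the true parameter is an equilibrium.

Fix an equilibrium $\theta$, and define

$$H=-\partial_t\Psi(\theta,\theta),\qquad F=\partial_s\Psi(\theta,\theta),\qquad V=\mathbb E_\theta\,G(\theta)G(\theta)^{\mathsf T},$$

$$A=H^{-1}F,\qquad\Gamma=H^{-1}VH^{-\mathsf T},\qquad\lambda=\max\{\operatorname{Re}a:\ a\text{ is an eigenvalue of }A\}.$$

The matrix $\Gamma$ is the sandwich covariance. We call $A$ the *feedback matrix*: it is the derivative of the best-fitting parameter with respect to the value plugged into the design. Let $\nu$ be the size of the largest Jordan block of $A$ whose eigenvalue has real part $\lambda$. Finally, put $J(s)=\int I(\theta,x)\,\xi(s)(dx)$ and $I^*=J(\theta)$. The identity matrix is written $\mathrm{Id}$.

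**Example 1 (Non-linear regression).** The working model is $Y\sim N(g(t,x),\sigma^2)$ with $\sigma^2$ known and $x$ in a compact interval. In truth $Y\sim N(m(x),\sigma^2)$, where $m$ need not have the form $g(t,\cdot)$.

**Example 2 (Logistic regression in a factorial experiment).** The four cells of a $2^2$ experiment have regressors $z_j=(1,\pm1,\pm1)^{\mathsf T}$ and working success probabilities $\pi_j(t)=1/(1+e^{-z_j^{\mathsf T}t})$. The true probabilities $q_j\in(0,1)$ are arbitrary, so an interaction may be present.

## 3. The PICS approach

Throughout, $\hat\theta_n$ is a measurable maximizer over $\Theta$ of the working likelihood of the first $n$ observations.

> **Algorithm 1 (PICS).**
> 1. *Static stage.* Take $n_1$ inputs from an initial design, observe their responses and compute $\hat\theta_{n_1}$.
> 2. *Sequential stage.* For $i>n_1$, set $s_i=\hat\theta_{i-1}$, sample $X_i\sim\xi(s_i)$, observe $Y_i$ and compute $\hat\theta_i$.

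The number $n_1$ is fixed. For $i\le n_1$ we set $s_i=s_0$, a fixed guess in $\Theta$. We write $G_i(t)$ for the score of observation $i$, and $\hat I_n=n^{-1}\sum_{i\le n}I(\hat\theta_n,X_i)$.

GKD prove that $\hat I_n\to I^*$ in probability, and then prove (3) and its version studentized by $\hat I_n$. Their conditions (A.1)–(A.8) include a Lipschitz bound on $J$ (A.1), strong consistency (A.4), three derivatives of the log-likelihood (A.5), and the score and information identities of a correct model (A.6, A.7).

## 4. PICS without a correct model: algorithm and theoretical guarantees

Let $\bar s_n=n^{-1}\sum_{i\le n}s_i$. Linearizing the score equation suggests that $H(\hat\theta_n-\theta)-F(\bar s_n-\theta)$ is close to a martingale average. Solving this relation for $\theta$ removes the feedback. To estimate $F$ we perturb the plugged-in value slightly, a device from adaptive stochastic approximation (Venter, 1967; Spall, 1992).

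Let $\zeta_i$ be independent and uniform on $\{-1,1\}^d$, let $h_i=i^{-1/3}$, and let $u_1,\dots,u_d$ be the coordinate vectors. With sums over $n_1<i\le n$, define

$$\hat F_n=\frac1n\sum\frac{G_i(\hat\theta_{i-1})\zeta_i^{\mathsf T}}{h_i},\qquad \hat H_nu_k=\frac1n\sum\frac{G_i(\hat\theta_{i-1})-G_i(\hat\theta_{i-1}+h_iu_k)}{h_i},$$

$$\hat V_n=\frac1n\sum G_i(\hat\theta_{i-1})G_i(\hat\theta_{i-1})^{\mathsf T},\qquad\tilde\theta_n=(\hat H_n-\hat F_n)^{-1}(\hat H_n\hat\theta_n-\hat F_n\bar s_n).$$

> **Algorithm 2 (Corrected PICS).** Follow Algorithm 1, but for $n\ge n_1$ use
> $$s_{n+1}=(1-w_n)\hat\theta_n+w_n\tilde\theta_n+h_{n+1}\zeta_{n+1},\qquad w_n=\min\Big\{1,\frac1{|\tilde\theta_n-\hat\theta_n|\log(n+2)}\Big\}.$$
> Report $\tilde\theta_n$.

Undefined summands are set to zero. We take $\tilde\theta_n=\hat\theta_n$ if $\hat H_n-\hat F_n$ is singular, and $s_{n+1}=\hat\theta_n$ if the formula leaves $\Theta$. Like PICS, the algorithm never optimizes a design criterion. In both algorithms, $|s_{n+1}-\hat\theta_n|$ is bounded by a deterministic sequence tending to zero.

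### 4.1 Theoretical guarantees

Conditions (B.1)–(B.7) are stated in Section 7.1. A wrong model may have several equilibria, so we work with the event

$$\mathcal E=\{\hat\theta_n\to\theta\}.$$

**Theorem 1 (Convergence).** *The following hold for both algorithms.*

*(a) Under (B.4) and (B.5), $P(\mathcal E)=1$ for every static stage.*

*(b) Assume (B.1), (B.2), (B.4), (B.6) and $\lambda<1$. If the initial design is $\xi(s_0)$, then $P(\mathcal E)\to1$ as $n_1\to\infty$ and $s_0\to\theta$.*

*(c) Under (B.7), $\|J(s)-I^*\|\le C|s-\theta|^{1/2}$ near $\theta$, and $\hat I_n\to I^*$ almost surely on $\mathcal E$.*

The proof is in Section 7.3. The next theorem is our main result.

**Theorem 2 (Limit laws for PICS).** *Run Algorithm 1. Assume (B.1), (B.2) and $P(\mathcal E)>0$. The following hold under $P(\cdot\mid\mathcal E)$.*

*(a) If $\lambda<1/2$, then $\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,\Sigma)$, where $\Sigma$ is the unique solution of*

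$$\Sigma-A\Sigma-\Sigma A^{\mathsf T}=\Gamma.\tag{4}$$

*Moreover $\sqrt n\,\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta)\xrightarrow{d}N(0,\mathrm{Id})$, where*

$$\hat\Sigma_n=\frac1{\log n}\sum_{j=n_1}^n(\hat\theta_j-\hat\theta_n)(\hat\theta_j-\hat\theta_n)^{\mathsf T}.$$

*(b) If $\lambda=1/2$, then $\sqrt n(\log n)^{1/2-\nu}(\hat\theta_n-\theta)\xrightarrow{d}N(0,\Sigma_c)$, where*

$$\Sigma_c=\lim_{T\to\infty}T^{1-2\nu}\int_0^Te^{-v}e^{Av}\Gamma e^{A^{\mathsf T}v}\,dv\ne0.$$

*(c) If $\lambda>1/2$, then almost surely*

$$\frac{\log|\hat\theta_n-\theta|}{\log n}\to\beta-1,$$

*where the possibly random number $\beta\in(1/2,1]$ is the real part of an eigenvalue of $A$. Suppose further that $\lambda<1$ and that exactly one eigenvalue, counted with multiplicity, has real part above $1/2$. Then almost surely $n^{1-\lambda}(\hat\theta_n-\theta)\to Z$, with $Z\ne0$ and $AZ=\lambda Z$.*

*In particular, $\sqrt n(\hat\theta_n-\theta)$ is tight if and only if $\lambda<1/2$. Statement (3) holds if and only if, in addition, $I^{*-1}$ solves (4).*

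**Theorem 3 (Corrected PICS).** *Run Algorithm 2. Assume (B.1)–(B.3), $\lambda<1$ and $P(\mathcal E)>0$. Under $P(\cdot\mid\mathcal E)$,*

$$\sqrt n(\tilde\theta_n-\theta)\xrightarrow{d}N(0,\tilde\Sigma),\qquad\tilde\Sigma=(H-F)^{-1}V(H-F)^{-\mathsf T},$$

$$\sqrt n\,\hat V_n^{-1/2}(\hat H_n-\hat F_n)(\tilde\theta_n-\theta)\xrightarrow{d}N(0,\mathrm{Id}).$$

*If $\lambda<1/2$, then $\tilde\Sigma\preceq\Sigma$, with equality exactly when $F=0$.*

These two theorems are proved in Sections 7.4 and 7.5.

**Remark 1.** The main theorem of GKD is a special case. As in their proof, take $\theta$ interior, $I^*$ nonsingular and the Lipschitz constants uniform in $x$. Their (A.3) and (A.5)–(A.8) give (B.1), (B.7), $\mathbb E_sG(\theta)G(\theta)^{\mathsf T}=J(s)$, and

$$\Psi(t,s)=-J(s)(t-\theta)+O(|t-\theta|^2).$$

By Theorem 1(c), condition (B.2) holds with $\epsilon=1/2$, $F=0$ and $H=V=I^*$. Their (A.4) says that $P(\mathcal E)=1$. Theorems 2(a) and 1(c) now give (3) and its studentized form. Conditions (A.1) and (A.2) were not used, so the choice among optimal designs may be discontinuous. Theorem 1(a) gives a way to verify (A.4).

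**Remark 2.** By (4), the sandwich covariance is correct in case (a) only when $A\Gamma+\Gamma A^{\mathsf T}=0$. The pivot in Theorem 3 is valid in all three regimes as long as $\lambda<1$, and the user need not know which regime applies. In a correct model $\tilde\Sigma=I^{*-1}$.

**Remark 3.** Only Theorem 1(c) uses D-optimality. The other results apply to any measurable rule $s\mapsto\xi(s)$. They also cover the balanced PICS algorithm of GKD, by treating each batch as one observation.

## 5. The examples revisited

### 5.1 Example 1: Non-linear regression

Suppose $\xi(s)$ gives weight $1/d$ to each of $x_1(s),\dots,x_d(s)$. Assume that $g$, $m$ and, near $\theta$, the maps $x_j$ have Lipschitz first derivatives. Assume also that the matrix $W$ with rows $\nabla_tg(\theta,x_j(\theta))^{\mathsf T}$ is nonsingular. We have

$$\Psi(t,s)=\frac1{d\sigma^2}\sum_{j=1}^d\{m(x_j(s))-g(t,x_j(s))\}\nabla_tg(t,x_j(s)).$$

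Hence $\theta$ is an equilibrium exactly when the fitted curve meets the true curve at its own design points. In that case each residual above has a Lipschitz derivative, vanishes at $(\theta,\theta)$, and multiplies a Lipschitz function. Conditions (B.1)–(B.3) and (B.7) follow, with

$$H=V=I^*=\frac{W^{\mathsf T}W}{d\sigma^2},\qquad A=W^{-1}\operatorname{diag}\{m'(x_j)-\partial_xg(\theta,x_j)\}\,\frac{\partial(x_1,\dots,x_d)}{\partial s}.$$

Thus the information identity $H=V$ holds even when the model is wrong, and a sandwich estimate does not detect the feedback.

These assumptions also admit the change-point model $M_3$ simulated by GKD. Its score is Lipschitz but not everywhere differentiable, so it violates their (A.5).

**The growth curve (1).** Let $\Theta$ be a compact rectangle in $(0,\infty)^2$, let $m>0$, and suppose $x_1(\theta)>x_{\min}$. Near $\theta$ we have $1/x_1(s)-1/x_{\max}=1/s_2$. The curve (1) that meets $m$ at the two design points therefore has second parameter

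$$s_2\log\{m(x_{\max})/m(x_1(s))\}.$$

At an equilibrium, $x_1(\theta)$ is thus a time at which the true curve reaches $1/e$ of its final height, so the target has a meaning outside the model. Differentiation shows that $A$ has first column zero and

$$A_{22}=a:=1-\frac{m'(x_1)}{\partial_xg(\theta,x_1)}.$$

The eigenvalues are $0$ and $a$. Conditions (B.4) and (B.6) hold, the latter because two points determine the curve. So whenever $m'(x_1)>0$, Theorem 1(b) shows that $P(\mathcal E)$ can be made arbitrarily close to one. If the model is correct, (B.5) also holds and $P(\mathcal E)=1$.

Put $v=(I^{*-1})_{22}$. Theorem 2 gives the following behaviour on $\mathcal E$ for PICS and the interval $\hat\alpha_2\pm1.96\{(\hat I_n^{-1})_{22}/n\}^{1/2}$.

| Feedback | Error of $\hat\alpha_2$ | Limiting coverage |
|---|---|---|
| $a<1/2$ | asymptotically normal, variance $v/\{(1-2a)n\}$ | $2\Phi(1.96\sqrt{1-2a})-1$ |
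| $a=1/2$ | asymptotically normal, variance $v\log n/n$ | $0$ |
| $1/2<a<1$ | of exact order $n^{a-1}$ | $0$ |

For instance, the coverage is about $83\%$ at $a=1/4$. Every $a<1$ is produced by adding to $g(\theta,\cdot)$ a smooth function of arbitrarily small supremum norm that vanishes at the two design points. In all three rows, Algorithm 2 has asymptotic variance $v/\{(1-a)^2n\}$ and nominal limiting coverage. If $a>1$, Theorem 2(c) forces $P(\mathcal E)=0$ for PICS.

**A lower bound.** Return to a general $g$, with $\lambda<1$. Take smooth functions $b_j$ with disjoint supports, $|b_j|\le1$ and $b_j(x_j(\theta))=1$. For small $u\in\mathbb R^d$, the implicit function theorem gives an equilibrium $\theta(u)$ for the mean $m+\sum_ju_jb_j$, with $\theta'(0)=(\mathrm{Id}-A)^{-1}W^{-1}$. Hence $\tilde\Sigma=d\sigma^2\theta'(0)\theta'(0)^{\mathsf T}$.

Under any sequential design, the information $\mathcal I_n(u)$ about $u$ has trace at most $n/\sigma^2$. For a smooth compactly supported prior $\pi$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for a target $\psi(u)$ below by

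$$\frac{(\int\operatorname{tr}\psi'\,\pi)^2}{\int\operatorname{tr}\mathcal I_n\,\pi+\int|\nabla\pi|^2/\pi}.$$

Taking $\psi(u)=\theta'(0)^{-1}\theta(u)$ shows that, for all sequential designs and estimators $T_n$,

$$\lim_{r\downarrow0}\liminf_{n\to\infty}\sup_{|u|\le r}nE_u|\tilde\Sigma^{-1/2}(T_n-\theta(u))|^2\ge d.$$

The bound equals the mean of the $\chi^2_d$ limit that Theorem 3 gives for this loss.

### 5.2 Example 2: Logistic regression in a factorial experiment

Let $\Theta$ be compact and convex, and let $p_j(s)$ be the D-optimal weights, studied by Yang, Mandal and Majumdar (2012). The matrices $z_jz_j^{\mathsf T}$ are linearly independent, so the log-determinant is strongly concave in the weights. The weights are therefore Lipschitz in $s$, and smooth where all four are positive.

Here $\Psi(t,s)=\sum_jp_j(s)\{q_j-\pi_j(t)\}z_j$. At an equilibrium with positive weights, (B.1)–(B.4) and (B.7) hold, with

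$$H=I^*,\qquad F=\sum_j\{q_j-\pi_j(\theta)\}z_j\nabla p_j(\theta)^{\mathsf T}.$$

The expected log-likelihood is strongly concave in $t$, uniformly in $s$. Also $|\Psi(\theta,s)|\le C\eta|s-\theta|$, where $\eta=\max_j|q_j-\pi_j(\theta)|$. Under any mixture of the designs $\xi(s)$ with $|s-\theta|\le r$, the best-fitting parameter is thus within $C'\eta r$ of $\theta$. For small $\eta$, condition (B.5) holds with $N(t)=|t-\theta|$, and $\lambda<1/2$. Theorems 2(a) and 3 then hold without conditioning, from any static stage.

## 6. Concluding remarks and discussion

The normal limit (3) depends on the fact that, in a correct model, the score has mean zero under every design. Once this is lost, the feedback matrix determines both the rate and the covariance. The feedback can be estimated and cancelled without giving up the closed-form design step.

Some questions remain open. We do not prove global convergence outside (B.5). When the eigenvalues have several distinct real parts above $1/2$, Theorem 2(c) does not say which one is $\beta$. Equilibria of a wrong model that lie exactly at a kink of the design rule are generally excluded by (B.2). Finally, the results are asymptotic, and $\hat\Sigma_n$, which averages on a logarithmic time scale, should be expected to converge slowly.

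## 7. Appendix

### 7.1 Regularity conditions

Let $B\subset\Theta$ be a closed ball centred at $\theta$. The first three conditions are local.

**(B.1)** The log-likelihood is differentiable on $B$, with $|G(t)-G(t')|\le R(x,y)|t-t'|$ there. For some $p\in(2,4]$, $\sup_x\int(R^2+|G(\theta)|^p)\,dQ_x<\infty$.

**(B.2)** The matrix $H$ is nonsingular. For some $\epsilon\in(0,1]$, the remainder $\rho(t,s)=\Psi(t,s)+H(t-\theta)-F(s-\theta)$ satisfies
$$|\rho(t,s)|\le C(|t-\theta|^{1+\epsilon}+|s-\theta|^{1+\epsilon})\quad\text{on }B\times B.$$
Also $\mathbb E_sG(\theta)G(\theta)^{\mathsf T}\to V\succ0$ as $s\to\theta$.

**(B.3)** With $z_0=(\theta,\theta)$, we have $|\rho(z)-\rho(z')|\le C|z-z'|(|z-z_0|+|z'-z_0|)$ on $B\times B$.

The remaining conditions are used only in Theorem 1. Put $K(t,s)=\mathbb E_s\log\{f(Y\mid t,X)/f(Y\mid\theta,X)\}$.

**(B.4)** The set $\Theta$ is compact and convex. The log-likelihood is Lipschitz on $\Theta$ with a constant $R'(x,y)$ such that $\sup_x\int R'^2\,dQ_x<\infty$.

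**(B.5)** There is a continuous $N:\Theta\to[0,\infty)$ with $N(\theta)=0$ and the following property. Let $\mathcal K_r$ be the closed convex hull, in the uniform norm, of $\{K(\cdot,s):N(s)\le r\}$. For each $t\ne\theta$ there is an $r>N(t)$ such that $t$ maximizes no member of $\mathcal K_r$.

**(B.6)** For each neighbourhood $O$ of $\theta$, $\limsup_{s\to\theta}\sup_{t\notin O}K(t,s)<0$.

**(B.7)** The information $I(t,x)$ is bounded and Lipschitz in $t\in B$, uniformly in $x$, and $I^*\succ0$.

In a correct model, (B.5) holds with $N\equiv0$ whenever $\sup_sK(t,s)<0$ for all $t\neq\theta$. This is an identifiability condition of the kind used by Hu (1998). The general form resembles the iterated elimination argument of Frick, Iijima and Ishii (2023).

### 7.2 Preliminary lemmas

Translate so that $\theta=0$. Let $\mathcal F_n$ be generated by the first $n$ observations and by $\zeta_i$, $i\le n+1$. Then $s_{n+1}$ is $\mathcal F_n$-measurable. Constants $C$ are deterministic, while the constants in almost sure $O(\cdot)$ statements may depend on the path. Put

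$$\Psi_i(t)=E[G_i(t)\mid\mathcal F_{i-1}],\qquad e_i=H^{-1}\{G_i(0)-\Psi_i(0)\},$$

$$M_n=\sum_{i\le n}e_i,\qquad S_n=\sum_{i\le n}s_i,\qquad L_n=\sum_{i\le n}|s_i|.$$

We use two standard strong laws (Hall and Heyde, 1980, Section 2.6).

- A martingale whose increments have second moments $O(i^{2c})$, $c\ge0$, is almost surely $O(n^{c+1/2+\delta})$ for each $\delta>0$.
- If martingale differences $m_i$ are bounded in $L^r$ for some $r>1$, then $\sum m_i/i$ converges almost surely.

**Lemma 1.** *Let $\mathcal C\ni0$ be a compact convex subset of $\mathbb R^d$. Let $\varphi(t;x,y)$ vanish at $t=0$ and be $R(x,y)$-Lipschitz on $\mathcal C$, with $\sup_x\int R^2dQ_x<\infty$. Put $D_n(t)=\sum_{i\le n}\{\varphi_i(t)-E[\varphi_i(t)\mid\mathcal F_{i-1}]\}$ and $\kappa=1/(2d+4)$. There is a constant $C$ such that the event*

$$|D_n(t)|\le Cn^{-\kappa}(n|t|+1)\quad\text{for all }t\in\mathcal C\text{ and }n\ge m$$

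*has probability tending to one as $m\to\infty$, uniformly over sequential designs.*

*Proof.* Fix $\ell=2^k$ and $\eta=\ell^{-\kappa}$. Cover the ball $|t|\le1/\ell$ and the dyadic shells around it separately. This gives $O(\eta^{-d}\log\ell)$ points of $\mathcal C$ such that each $t\in\mathcal C$ is within $\eta(|t|+1/\ell)$ of one of them. For each such point $t'$, Doob's inequality gives

$$P\Big(\max_{n\le\ell}|D_n(t')|>\eta\ell|t'|\Big)\le\frac C{\eta^2\ell}.$$

The union of these events has probability $O(\ell^{-1/2}\log\ell)$. For $n\le\ell$, the Lipschitz constant of $D_n$ is at most $\sum_{i\le\ell}(R_i+E[R_i\mid\mathcal F_{i-1}])$. By Chebyshev's inequality this is at most $C\ell$, except with probability $O(1/\ell)$. Off these exceptional events the claimed bound holds for $\ell/2<n\le\ell$. Their probabilities are summable in $k$. ∎

**Lemma 2.** *Assume (B.1) and (B.2). Call $i$ regular if $s_i\in B$ and $X_i$ is sampled from $\xi(s_i)$. Let $b_n=1+\sum(1+|s_i|)$, summed over the irregular $i\le n$. Suppose $\hat\theta_n$ is interior to $B$ and the bound of Lemma 1 holds at $n$ for $\varphi=G(t)-G(0)$. Then*

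$$n\hat\theta_n=AS_n+M_n+r_n,\qquad|r_n|\le C\Big(b_n+n^{1-\kappa}|\hat\theta_n|+n|\hat\theta_n|^{1+\epsilon}+\sum_{i\le n}|s_i|^{1+\epsilon}\Big).\tag{5}$$

*Almost surely on $\mathcal E$, this holds for all large $n$ with $b_n$ bounded, and*

$$n\hat\theta_n=AS_n+o(L_n)+O(n^{1/2+\delta})\quad\text{for every }\delta>0.\tag{6}$$

*Proof.* The score equation reads $0=HM_n+D_n(\hat\theta_n)+\sum_{i\le n}\Psi_i(\hat\theta_n)$. For regular $i$ we have $\Psi_i(t)=-Ht+Fs_i+\rho(t,s_i)$. For the other indices, $\Psi_i$ is bounded on $B$ by (B.1). This proves (5).

On $\mathcal E$ we have $s_i\to0$, so only finitely many indices are irregular and $r_n=o(n|\hat\theta_n|+L_n)+O(1)$. Since $|S_n|\le L_n$, it follows that $n|\hat\theta_n|=O(L_n+|M_n|+1)$. Substituting this back and using $M_n=O(n^{1/2+\delta})$ gives (6). ∎

**Lemma 3.** *Let $\max(\lambda,0)<\mu<1$. There are a norm $\|\cdot\|$ and constants $\gamma,\delta,C,n_0>0$ with the following property. Put $P_n=\|S_n\|+\gamma L_n$. If $n\ge n_0$ and $|ns_{n+1}-wAS_n|\le\delta L_n+v$ for some $w\in[0,1]$ and $v\ge0$, then*

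$$P_{n+1}\le(1+\mu/n)P_n+Cv/n.$$

*Proof.* Take $\mu_0\in(\max(\lambda,0),\mu)$ and an inner product for which $\langle y,Ay\rangle\le\mu_0\|y\|^2$ for all $y$. The same inequality holds for $wA$. Hence

$$\|S_{n+1}\|\le\Big(1+\frac{\mu_0}n+\frac C{n^2}\Big)\|S_n\|+\frac{C(\delta L_n+v)}n,\qquad L_{n+1}\le L_n+\frac{C\|S_n\|+\delta L_n+v}n.$$

Choose $\gamma$ with $C\gamma<\mu-\mu_0$, then $\delta$ with $(C+\gamma)\delta\le\mu\gamma$, and then $n_0$ large. ∎

### 7.3 Proof of Theorem 1

**Part (a).** Let $\ell_n(t)$ be the log-likelihood ratio of $t$ against $0$. By Lemma 1, almost surely

$$\sup_{t\in\Theta}\Big|\ell_n(t)-\sum_{i\le n}K(t,s_i)\Big|=o(n).$$

Put $r^*=\limsup N(\hat\theta_n)$, and let $t$ be any limit point of $(\hat\theta_n)$ with $N(t)=r^*$. At least one exists. For $r>r^*$ we have $N(s_i)\le r$ eventually, so the distance from $\ell_n/n$ to $\mathcal K_r$ tends to zero. The set $\mathcal K_r$ is compact by the Arzelà–Ascoli theorem. Passing to a subsequence shows that $t$ maximizes one of its members.

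This holds for every $r>N(t)$, so (B.5) gives $t=0$ and $r^*=0$. Every limit point then has $N=r^*$, and so equals $0$.

**Part (b).** Work on the event that, for all $n\ge n_1$, we have $|M_n|\le n^{3/4}$ and Lemma 1 holds for both the score and the log-likelihood. By Doob's inequality on dyadic blocks and Lemma 1, its probability tends to one as $n_1\to\infty$, uniformly in $s_0$.

Fix $\mu$ and $\delta$ as in Lemma 3. Take a small neighbourhood $O$ of $0$ inside $B$. By (B.6), choose $\varrho>0$ such that the ball of radius $\varrho$ lies in $O$ and $K(t,s)\le-c<0$ for $t\notin O$, $|s|\le\varrho$.

Suppose $n\ge n_1$ and $|s_i|\le\varrho$ for all $i\le n$. If $n_1$ is large, then $\ell_n<0$ off $O$, so $\hat\theta_n\in O$. Now (5) applies with $b_n=1$. If $O$ was chosen small enough, it yields $|n\hat\theta_n-AS_n|\le\delta L_n+Cn^{3/4}$. Therefore

$$|ns_{n+1}-AS_n|\le\delta L_n+nv_n$$

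for a deterministic sequence $v_n\to0$. With $p_n=P_n/n$, Lemma 3 gives

$$|s_{n+1}|\le C_1p_n+v_n,\qquad p_{n+1}\le\frac{(n+\mu)p_n+Cv_n}{n+1}.\tag{7}$$

Put $\tau=\varrho/(2C_1)$. Take $s_0$ so small that $|s_0|\le\varrho$ and $p_{n_1}=\|s_0\|+\gamma|s_0|\le\tau$. Take $n_1$ so large that $v_n\le\varrho/2$ and $Cv_n\le(1-\mu)\tau$ for $n\ge n_1$. By induction, $|s_n|\le\varrho$ and $p_n\le\tau$ for all $n\geq n_1$. So (7) holds throughout. As $\mu<1$ and $v_n\to0$, it forces $p_n\to0$, and hence $s_n\to0$ and $\hat\theta_n\to0$.

**Part (c).** After a linear change of coordinates, $I^*=\mathrm{Id}$. By (B.7), the determinants of the information of any design at $s$ and at $0$ differ by at most $C|s|$. Optimality of $\xi(s)$ at $s$ therefore gives $\det J(s)\ge1-2C|s|$. Optimality of $\xi(0)$ against its mixtures with $\xi(s)$ gives $\operatorname{tr}J(s)\le d$. For small $s$, the eigenvalues $l_k$ of $J(s)$ thus lie in $(0,d]$ and satisfy

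$$c\sum_k(l_k-1)^2\le\sum_k(l_k-1-\log l_k)\le-\log\det J(s)\le C|s|.$$

This is the first claim. By the strong law, $n^{-1}\sum_{i\le n}\{I(0,X_i)-J(s_i)\}\to0$. On $\mathcal E$ we have $J(s_i)\to I^*$, and replacing $0$ by $\hat\theta_n$ in $I$ costs $O(|\hat\theta_n|)$. ∎

### 7.4 Proof of Theorem 2

**A reduction.** On $\mathcal E$, (B.2) gives $\Gamma_i:=E[e_ie_i^{\mathsf T}\mid\mathcal F_{i-1}]\to\Gamma$. By Egorov's theorem and the Borel–Cantelli lemma, there is a deterministic sequence $\eta_i\to0$ such that $\|\Gamma_i-\Gamma\|\le\eta_i$ eventually, almost surely on $\mathcal E$. Whenever this predictable inequality fails, replace $e_i$ by an independent $N(0,\Gamma)$ vector, and enlarge the filtration accordingly.

On $\mathcal E$ this changes $M_n$ and $r_n$ by $O(1)$. We may therefore assume that $\|\Gamma_i-\Gamma\|\le\eta_i$ everywhere. The conditional $p$th moments of the $e_i$ remain bounded.

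We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Theorem 3.2 and Corollary 3.1). Suppose a martingale array with a common filtration satisfies the conditional Lindeberg condition, and its conditional covariances sum, in the limit, to a constant matrix. Then the row sums converge to the corresponding normal law, and they do so conditionally on any fixed event of positive probability.

**The growth exponent.** The next lemma adapts the invariant cone argument behind Perron-type theorems for difference equations. The path-dependent error is controlled by treating $L_n$ as an extra coordinate.

**Lemma 4.** *Let $b>1/2$ differ from the real part of every eigenvalue of $A$. Write $S_n=S_n^++S_n^-$ according to the spectral subspaces with real parts above and below $b$. There is a $\delta>0$ such that, almost surely on $\mathcal E$, either*

$$L_n=O(n^{b-\delta}),\qquad\text{or}\qquad n|\hat\theta_n|\asymp L_n\asymp|S_n^+|\ \text{ and }\ n^{b+\delta}=O(L_n).$$

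*Proof.* Choose $\delta$ with $b-3\delta>1/2$, and norms on the two subspaces, such that for large $n$

$$\|(\mathrm{Id}+A/n)y^+\|\ge\Big(1+\frac{b+3\delta}n\Big)\|y^+\|,\qquad\|(\mathrm{Id}+A/n)y^-\|\le\Big(1+\frac{b-3\delta}n\Big)\|y^-\|.$$

Put $p_n=\|S_n^+\|$ and $q_n=\|S_n^-\|+\gamma L_n+n^{b-3\delta}$. The error in (6) is $o(q_n)$. In Algorithm 1, $S_{n+1}=S_n+\hat\theta_n$ and $L_{n+1}=L_n+|\hat\theta_n|$. So for a sufficiently small fixed $\gamma$ and all large $n$,

$$p_{n+1}\ge p_n+\frac{(b+3\delta)p_n-\delta q_n}n,\qquad q_{n+1}\le q_n+\frac{(b-2\delta)q_n+\delta p_n}n.$$

If $p_n<q_n$ for all large $n$, the second inequality gives $q_n=O(n^{b-\delta})$.

Otherwise $p_n\ge q_n$ at some large $n$. Then $p_{n+1}\ge(1+(b+2\delta)/n)p_n\ge q_{n+1}$, so the inequality persists and $n^{b+\delta}=O(p_n)$. In this case $\gamma L_n\le p_n\le CL_n$ and $n\hat\theta_n=AS_n+o(p_n)$. Since $A$ is invertible on the upper subspace, $n|\hat\theta_n|\asymp p_n$. ∎

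Define $\beta=\max\{1/2,\limsup\log L_n/\log n\}$. On $\mathcal E$ we have $L_n=o(n)$, so $\beta\le1$.

Suppose $\beta>1/2$. Apply Lemma 4 with rational $b\uparrow\beta$. The second alternative must hold, so both $\log L_n/\log n$ and $\log(n|\hat\theta_n|)/\log n$ tend to $\beta$. The lemma is a deterministic consequence of (6), and neither alternative is possible with $b=\beta$. Hence $\beta$ is the real part of an eigenvalue.

Whenever $\beta<1$, (6) gives $\hat\theta_n=O(n^{\beta-1+\delta})$ for all $\delta>0$. Inserting this into (5) gives

$$r_n=O(n^{\beta-\delta_0})\quad\text{for some }\delta_0>0.\tag{8}$$

**Parts (a) and (b).** Here $\beta=1/2$. Set $\hat\theta_j=0$ for $j<n_1$. After a bounded change in $r_n$, we have $n\hat\theta_n=A\sum_{j<n}\hat\theta_j+M_n+r_n$ for all $n$. The linear equation $U_n=A\sum_{j<n}U_j/j+M_n$ has the solution

$$U_n=\sum_{j\le n}\Pi_{j,n}e_j,\qquad\Pi_{j,n}=\prod_{k=j}^{n-1}(\mathrm{Id}+A/k)=(n/j)^A\{\mathrm{Id}+O(1/j)\}.$$

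The last identity holds uniformly in $n\ge j$, because the factors commute and $\mathrm{Id}+A/k=(1+1/k)^A\{\mathrm{Id}+O(k^{-2})\}$. In particular,

$$\|\Pi_{j,n}\|\le C(n/j)^\lambda\{1+\log(n/j)\}^{\nu-1}.\tag{9}$$

Subtracting the two equations and solving for the difference gives

$$n\hat\theta_n-U_n=r_n+A\sum_{j<n}\Pi_{j+1,n}r_j/j.$$

By (8) and (9), on $\mathcal E$ this is $O(n^{1/2-\delta_1})$ for some $\delta_1>0$ in case (a), and $O(\sqrt n(\log n)^{\nu-1})$ in case (b). Both are negligible at the stated scales.

The conditional covariances of the summands of $U_n/\sqrt n$ add up to

$$\frac1n\sum_{j\le n}(n/j)^A\{\Gamma+o(1)\}(n/j)^{A^{\mathsf T}},$$

where $o(1)$ is as $j\to\infty$, uniformly in $n$. With $v=\log(n/j)$, this is a Riemann sum for $\int_0^{\log n}e^{-v}e^{Av}\Gamma e^{A^{\mathsf T}v}dv$. The error is $o(1)$ in case (a) and $o((\log n)^{2\nu-1})$ in case (b).

In case (a) the integral converges to the unique solution of (4), which is positive definite. In case (b) the Jordan form gives

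$$e^{-v/2}e^{Av}=v^{\nu-1}\sum_\omega e^{\mathrm i\omega v}C_\omega+o(v^{\nu-1}),$$

with finitely many distinct real $\omega$ and matrices $C_\omega$ not all zero. Cross terms average out, so $\Sigma_c=(2\nu-1)^{-1}\sum_\omega C_\omega\Gamma\bar C_\omega^{\mathsf T}\ne0$.

In both cases, (9) shows that the normalized weights have bounded sum of squares and maximum tending to zero. The bounded $p$th moments give Lindeberg's condition. The two limit laws follow.

It remains to treat $\hat\Sigma_n$ in case (a). The argument is a version of the quadratic law for stochastic algorithms (Pelletier, 1998). Let $\Xi_n=U_nU_n^{\mathsf T}/n$, which is bounded in $L^1$, and let $\mathcal L\Xi=\Xi-A\Xi-\Xi A^{\mathsf T}$. From $U_{n+1}=(\mathrm{Id}+A/n)U_n+e_{n+1}$ we get

$$(n+1)(\Xi_{n+1}-\Xi_n)=-\mathcal L\Xi_n+A\Xi_nA^{\mathsf T}/n+e_{n+1}e_{n+1}^{\mathsf T}+m_{n+1},$$

where the cross terms $m_{n+1}$ are martingale differences with second moments $O(n)$.

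Divide by $n+1$ and sum. The cross terms contribute $O_p(\sqrt{\log n})$, and the strong law gives $\sum_{j\le n}e_je_j^{\mathsf T}/j=(\Gamma+o(1))\log n$. Hence

$$\frac1{\log n}\sum_{j\le n}\frac{U_jU_j^{\mathsf T}}{j^2}\xrightarrow{p}\mathcal L^{-1}\Gamma=\Sigma.$$

On $\mathcal E$ we have $\sum_j|\hat\theta_j-U_j/j|^2<\infty$ and $n|\hat\theta_n|^2=O_p(1)$. The Cauchy–Schwarz inequality now gives $\hat\Sigma_n\xrightarrow{p}\Sigma$ on $\mathcal E$.

**Part (c).** We show that $\mathcal E\cap\{\beta=1/2\}$ is null. The idea that fresh noise excites an expanding direction comes from work on traps in stochastic approximation (Brandière and Duflo, 1996).

Take a complex vector $z\neq0$ with $z^{\mathsf T}A=az^{\mathsf T}$ and $\operatorname{Re}a=\lambda$. Put $\pi_n=\prod_{j<n}(1+a/j)$, so that $\pi_n\sim cn^a$ with $c\ne0$. By (5), for large $n$,

$$\frac{z^{\mathsf T}S_{n+1}}{\pi_{n+1}}-\frac{z^{\mathsf T}S_n}{\pi_n}=\frac{z^{\mathsf T}(M_n+r_n)}{n\pi_{n+1}},\qquad\frac a{n\pi_{n+1}}=\frac1{\pi_n}-\frac1{\pi_{n+1}}.\tag{10}$$

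If $\beta=1/2$, then $z^{\mathsf T}S_n/\pi_n\to0$, and $r_n=o(\sqrt n)$ by (8). Summing (10) by parts over $n\ge k$ gives $B_k+T_k\to0$, where

$$B_k=k^{\lambda-1/2}\frac{z^{\mathsf T}(aS_k+M_k)}{\pi_k},\qquad T_k=k^{\lambda-1/2}\sum_{j>k}\frac{z^{\mathsf T}e_j}{\pi_j}.$$

The variable $B_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$ with $k$ large, $T_k$ has mean zero and variance bounded below, since $\Gamma\succ0$. Its conditional $p$th moment is bounded, by Burkholder's inequality. So the conditional $L^2$ norm of $B_k+T_k$ is bounded below and comparable to its conditional $L^p$ norm. The Paley–Zygmund inequality gives a constant $c'>0$ with

$$P(|B_k+T_k|\ge c'\mid\mathcal F_k)\ge c'.$$

For $\mathcal E'=\{B_k+T_k\to0\}$ it follows that

$$c'P(\mathcal E')\le E\big[P(\mathcal E'\mid\mathcal F_k)\,1\{|B_k+T_k|\ge c'\}\big].$$

The right side tends to zero by Lévy's zero–one law and dominated convergence. Thus $\beta>1/2$ almost surely on $\mathcal E$, which proves the first claim.

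Under the additional hypothesis, $\beta=a=\lambda<1$. By (8), $M_n+r_n=O(n^{\lambda-\delta_0})$ after decreasing $\delta_0$. By (10), $z^{\mathsf T}S_n/\pi_n$ converges. A zero limit would give $z^{\mathsf T}S_n=O(n^{\lambda-\delta_0})$. This is impossible, since Lemma 4 with $b\in(1/2,\lambda)$ gives $|z^{\mathsf T}S_n|\asymp|S_n^+|=n^{\lambda+o(1)}$.

Also $\|S_{n+1}^-\|\le(1+b/n)\|S_n^-\|+O(n^{\lambda-\delta_0-1})$, so $S_n^-=o(n^\lambda)$. Hence $n^{1-\lambda}\hat\theta_n=n^{-\lambda}AS_n+o(1)$ converges to a nonzero eigenvector for $\lambda$. ∎

### 7.5 Proof of Theorem 3

Make the reduction of Section 7.4, and work almost surely on $\mathcal E$. By (B.3), we may take $\epsilon=1$ in (5).

**Estimation of $H$ and $F$.** Multiply the $i$th summands of $\hat H_n$ and $\hat F_n$ by the indicator of $\{\hat\theta_{i-1}\in B/2\}$, and discard a fixed number of initial terms. This changes finitely many summands on $\mathcal E$, and ensures that all arguments lie in $B$.

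Condition on the past before $\zeta_i$ is drawn. The summands have conditional second moments $O(i^{2/3})$. Since $E\zeta_i=0$ and $E\zeta_i\zeta_i^{\mathsf T}=\mathrm{Id}$, condition (B.3) shows that their conditional means are $H$ and $F$ up to $O(|\hat\theta_{i-1}|+|s_i|+h_i)$. The strong law gives

$$\varepsilon_n:=\|\hat H_n-H\|+\|\hat F_n-F\|=O\Big(n^{-1/7}+\frac1n\sum_{n_1<i\le n}(|\hat\theta_{i-1}|+|s_i|)\Big)\to0.\tag{11}$$

The matrix $H-F=H(\mathrm{Id}-A)$ is nonsingular because $\lambda<1$. The definition of $\tilde\theta_n$ is translation equivariant, so

$$n\tilde\theta_n=(\mathrm{Id}-A)^{-1}(n\hat\theta_n-AS_n)+O\{\varepsilon_n(n|\hat\theta_n|+|S_n|)\}.\tag{12}$$

**The weight $w_n$ is eventually one.** By (6) and (12), $n\tilde\theta_n=o(L_n)+O(n^{2/3})$. Hence

$$ns_{n+1}=(1-w_n)AS_n+o(L_n)+O(n^{2/3}).$$

Apply Lemma 3 with $\max(\lambda,2/3)<\mu<1$. It gives $P_{n+1}\le(1+\mu/n)P_n+O(n^{-1/3})$, so $L_n=O(n^\mu)$. Thus $\hat\theta_n$, $\tilde\theta_n$ and $s_n$ are all $O(n^{\mu-1})$. It follows that $w_n=1$ for large $n$. By (11), $\varepsilon_n=O(n^{-\delta_2})$, where $\delta_2=\min(1/7,1-\mu,\kappa)$.

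**Improving the exponent.** Suppose $\tilde\theta_n=O(n^{b-1})$ for some $b\in(1/2,\mu]$. For large $n$ we have $s_{n+1}=\tilde\theta_n+h_{n+1}\zeta_{n+1}$, and the strong law gives $\sum_{i\le n}h_i\zeta_i=O(n^b)$. So

$$S_n=O(n^b),\qquad\sum_{i\le n}|s_i|^2=O(n^{2b-1}+n^{1/3}).$$

Now (5) gives $n|\hat\theta_n|=O(n^b)$, and then $r_n=O(n^{b-\delta_2})$. By (12),

$$n\tilde\theta_n=(\mathrm{Id}-A)^{-1}M_n+O(n^{b-\delta_2}).$$

The supposition therefore holds with any exponent above $\max(1/2,b-\delta_2)$. Starting from $b=\mu$, finitely many repetitions give $b<1/2+\delta_2$. At that point

$$\sqrt n\,\tilde\theta_n=(\mathrm{Id}-A)^{-1}M_n/\sqrt n+o(1).$$

The martingale central limit theorem proves the first claim, since $(\mathrm{Id}-A)^{-1}\Gamma(\mathrm{Id}-A)^{-\mathsf T}=\tilde\Sigma$.

**Studentization and comparison.** By (B.1), (B.2) and the strong law, $n^{-1}\sum_{i\le n}G_i(0)G_i(0)^{\mathsf T}\to V$. The series $\sum_iR_i^2i^{2\mu-3}$ has finite mean, so Kronecker's lemma gives

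$$\frac1n\sum_{n_1<i\le n}|G_i(\hat\theta_{i-1})-G_i(0)|^2\to0.$$

Hence $\hat V_n\to V$, and the second claim follows from (11) and Slutsky's lemma.

Finally, if $\lambda<1/2$, then (4) gives $(\mathrm{Id}-A)\Sigma(\mathrm{Id}-A)^{\mathsf T}=\Gamma+A\Sigma A^{\mathsf T}$. Therefore

$$\Sigma-\tilde\Sigma=(\mathrm{Id}-A)^{-1}A\Sigma A^{\mathsf T}(\mathrm{Id}-A)^{-\mathsf T}\succeq0.$$

Since $\Sigma\succ0$, this vanishes exactly when $A=0$. ∎
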